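# Nonparametric estimation of extreme conditional value-at-risk and expected shortfall over one and several periods, without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins-Filho, Yao and Torero obtained centered normal limits for estimators of extreme one-period conditional value-at-risk (CVaR) and conditional expected shortfall (CES) in a nonparametric location-scale model. They assume strong mixing, more than four moments, smoothness $s\ge 2d$ and a level inside the sample. We construct estimators that have such limits for predictable covariates that need not be stationary or mixing. They allow every $s>0$, every tail exponent above one, and levels far beyond the sample. We then extend the theory to losses accumulated over $H\ge2$ periods in a nonparametric ARCH model. The estimators remain asymptotically normal, uniformly over all conditioning states, and we give a matching lower bound for their rate. With $N$ tail observations out of $n$, and at the levels of the original theorem, this rate is $\sqrt N(\log n)^{H-1}/(\log\log n)^H$. It is faster than the one-period rate $\sqrt N$.

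**Keywords and phrases.** conditional value-at-risk, conditional expected shortfall, extreme value theory, multi-period risk, predictable covariates.

**JEL classifications.** C14, C22, G10.

**AMS-MS classifications.** Primary: 62G32, 62G08, 62G20.

## 1 Introduction

Conditional value-at-risk is the loss that, given current information, is exceeded with a prescribed small probability. Conditional expected shortfall is the average loss when this happens. Let $Y_t$ be a negative log-return and let $X_t\in\mathbb R^d$ be known at date $t-1$. For a level $a=1-p$ and a horizon $H\ge1$, $a$-CVaR$(x)$ is the $a$-quantile $q_H(x,p)$ of $Y_t+\dots+Y_{t+H-1}$ given $X_t=x$. The corresponding $a$-CES$(x)$ is
$$\mathrm{ES}_H(x,p)=\int_0^1q_H(x,pv)\,dv .$$
We study their estimation, as $p\to0$, in the model
$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t .\tag{1}$$
The functions $m$ and $\sigma>0$ are unknown, and the $\varepsilon_t$ are independent and identically distributed (IID) with distribution $F$ and quantile function $Q$. For one period, $q_1(x,p)=m(x)+\sigma(x)Q(1-p)$. There is no such formula for $H\ge2$, because each loss changes the location and scale of the next.

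McNeil and Frey (2000) proposed fitting Pareto-type tails to the residuals of a parametric version of (1), and simulating the fitted model when $H\ge2$. Chan et al. (2007) and Hoga (2019) give one-period limit theory for parametric models. Our starting point is Theorem 5 of Martins-Filho, Yao and Torero (2018), henceforth MYT, which treats nonparametric $m$ and $\sigma$. It shows that bias-corrected one-period estimators based on $N\propto n^{2s/(2s+d)-\delta}$ exceedances are $\sqrt N$-asymptotically normal. It requires stationary, strongly mixing covariates with a smooth density, $s\ge2d$ derivatives, more than four moments, a bounded scale and $np\propto N$. MYT single out the relaxation of $s\ge2d$ as an open problem.

Several extensions have appeared since. Ahmad et al. (2020) treat deterministic designs. Girard et al. (2021) give a general theory that applies once the residuals are known to be uniformly accurate. Chaouch and Bouchentouf (2026) verify such accuracy for stationary ergodic functional covariates, under conditions on conditional small ball probabilities. Daouia et al. (2023) dispense with (1) by localizing, under strong mixing. All of this work concerns one period. Tails of multi-period conditional distributions have been studied in GARCH models (Brummelhuis and Guégan, 2005). However, we know of no limit theory for the multi-period procedure of McNeil and Frey at extreme levels, even with a parametric filter.

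We go beyond these results in three directions.

a) For $H=1$ we remove stationarity, ergodicity, mixing and the covariate density. Any $s>0$ and any tail exponent above one are allowed. The level may lie far beyond the sample, and the factor $n^{-\delta}$ in $N$ may be replaced by $(\log n)^{-2}$ (Theorem 3).

b) For every fixed $H\ge2$ we obtain centered normal limits, uniformly in $x\in\mathbb R^d$, when the scale grows linearly as in ARCH models (Theorem 4).

c) We prove a lower bound that matches the multi-period rate (Theorem 5).

Several ingredients are borrowed. The leverage rule in our first stage, and the determinant bound behind it, come from online learning (Strehl and Littman, 2008; Cesa-Bianchi et al., 2009). We pass from residuals to innovations through a uniform relative bound, as do Girard et al. (2021). The tail fit combines Weissman's (1978) extrapolation with Peng's (1998) bias correction, as in de Haan et al. (2016); MYT use the same correction. The main new step is the perturbation analysis of multi-period quantiles in Lemmas 3 and 4.

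Section 2 defines the estimators and states the restrictions on $F$. Section 3 gives the remaining assumptions and the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation of $a$-CVaR and $a$-CES

We identify $m$ and $\sigma$ through quartiles, so that the first stage needs no moments.

**Assumption FR1:** a) $F$ has a bounded density $f$ that is bounded away from zero on compact sets, with $F(-1)=1/4$ and $F(1)=3/4$; b) $zf(z)/(1-F(z))\to\alpha=1/\gamma\in(1,\infty)$ as $z\to\infty$.

**Assumption FR2:** Let $U(u)=Q(1-1/u)$. For some $\rho<0$ and some function $A$ of constant sign, with $|A|$ regularly varying of index $\rho$,
$$\lim_{u\to\infty}\frac{\log U(uy)-\log U(u)-\gamma\log y}{A(u)}=\frac{y^\rho-1}{\rho},\qquad y>0.\tag{2}$$

**Remarks on FR1 and FR2:** 1. The condition $\alpha>1$ makes CES finite. MYT need $\alpha>4$.

2. Because $\rho<0$, the convergence in (2) is uniform in $y\ge1$ (de Haan and Ferreira, 2006, Theorem B.2.18). In particular $U(u)/u^\gamma$ has a finite positive limit.

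3. The second order condition of MYT, with their index equal to $\rho/\gamma$, is (2) for the mean-centered innovation (de Haan and Ferreira, 2006, Theorem 2.3.9). Corollary 1 covers that centering.

**First stage.** Let $\mathcal G$ be a finite union of unit cubes with disjoint interiors, after a rescaling of the covariates if desired. Partition it into cubic cells of side $b$, where $1/b$ is an integer. For $x$ in the cell with lower corner $x_0$, let $\phi(x)$ list the monomials in $(x-x_0)/b$ of degree less than $s$, scaled by a constant so that $|\phi|\le1$.

Each cell keeps a set $I$ of *training dates*, initially empty. Just before date $t$, for $x$ in that cell, put
$$V=\mathrm{Id}+\sum_{i\in I}\phi(X_i)\phi(X_i)^T,\qquad \lambda_t(x)=\phi(x)^TV^{-1}\phi(x).$$
With the quartile losses $\psi_\pm(z)=|z|/2\pm z/4$, let
$$\hat\theta_\pm=\arg\min_\theta\Big\{\sum_{i\in I}\psi_\pm\big(Y_i-\theta^T\phi(X_i)\big)+|\theta|^2\log n\Big\},$$
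and define $\hat m_t$ and $\hat\sigma_t$ by $\hat m_t(x)\pm\hat\sigma_t(x)=\hat\theta_\pm^T\phi(x)$.

Dates with $X_t\notin\mathcal G$ are skipped. If $\lambda_t(X_t)>b^{2s}$, then $t$ becomes a training date of its cell. Otherwise $t$ is *accepted* and yields the residual $(Y_t-\hat m_t(X_t))/\hat\sigma_t(X_t)$. At the end of the sample we put $\hat m=\hat m_{n+1}$, $\hat\sigma=\hat\sigma_{n+1}$ and
$$\mathcal X_n=\{x\in\mathcal G:\lambda_{n+1}(x)\le2b^{2s}\}.$$
Inference will be valid on this observable set of states.

**Second stage.** Let $N<\nu\le n$ be nonstochastic, and order the first $\nu$ residuals as $e_1\ge\dots\ge e_\nu$. Put
$$M_j=\frac1N\sum_{i=1}^N\log^j\frac{e_i}{e_{N+1}},\qquad R(i)=\log\frac{e_ie_{4i}}{e_{2i}^2},\qquad J=\lfloor\nu/\log n\rfloor,$$
and
$$\hat\rho=\log_2\frac{R(J)}{R(2J)},\qquad \hat A=\frac{(1-\hat\rho)^2(M_2-2M_1^2)}{2\hat\rho M_1},\qquad\hat\gamma=M_1-\frac{\hat A}{1-\hat\rho}.$$
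The upper tail of $Q$ is estimated by
$$\hat Q\Big(1-\frac N{\nu u}\Big)=e_{N+1}\,u^{\hat\gamma}\exp\Big(\hat A\,\frac{u^{\hat\rho}-1}{\hat\rho}\Big),\qquad u\ge1.\tag{3}$$
The one-period estimator is $\hat q_1(x,p)=\hat m(x)+\hat\sigma(x)\hat Q(1-p)$.

**Several periods.** For $H\ge2$ we take $X_t=(Y_{t-1},\dots,Y_{t-d})$. A large gain now raises later volatility, so the lower tail matters as well.

**Assumption FR3:** $-\varepsilon_t$ satisfies FR1 and FR2 with parameters $\gamma_-\le\gamma$ and $\rho_-$, and function $A_-$.

We also need $m$ and $\sigma$ at arbitrarily large states. Write $\langle x\rangle=\max(1,|x|_\infty)$ for vectors and scalars, and let $\pi(x)=(1,x)/\langle x\rangle$. The closure of $\pi(\mathbb R^d)$ is
$$\mathcal S=\{\xi\in[0,1]\times[-1,1]^d:|\xi|_\infty=1\}.$$
It is a finite union of $d$-dimensional unit cubes, each parametrized by its free coordinates. Write
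$$m(x)=\langle x\rangle\,\tilde m(\pi(x)),\qquad\sigma(x)=\langle x\rangle\,\tilde\sigma(\pi(x)).$$
The pairs $(\pi(X_t),Y_t/\langle X_t\rangle)$ then follow (1) with $\tilde m$ and $\tilde\sigma$. We run the first stage on these pairs with $\mathcal G=\mathcal S$, and multiply the fits by $\langle x\rangle$ to obtain $\hat m$ and $\hat\sigma$. We regard $\mathcal X_n$ as a subset of $\mathbb R^d$ through $\pi$.

We complete $\hat Q$ by applying (3) to the negated residuals in the lower tail, and by setting $\hat Q(1-v)=e_{\lceil\nu v\rceil}$ for $N/\nu<v<1-N/\nu$. Then $\hat q_H(x,p)$ is the $(1-p)$-quantile of the $H$-period loss, started at $x$, in model (1) with $(\hat m,\hat\sigma,\hat Q)$ in place of $(m,\sigma,Q)$. Simulation computes it to any desired accuracy. For all $H\ge1$ we put
$$\widehat{\mathrm{ES}}_H(x,p)=\int_0^1\hat q_H(x,pv)\,dv.$$
Whenever a formula is undefined, the estimator may be given any value. This has vanishing probability under our assumptions.

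## 3 Asymptotic characterization of the proposed estimators

### 3.1 Assumptions and accuracy of the first stage

Throughout, $H$ is fixed, and $c,C$ are positive constants whose values may change.

**Assumption A1:** For some filtration $(\mathcal F_t)$, $X_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

This is the usual meaning of an innovation, although MYT state only that $\varepsilon_t$ is independent of $X_t$. It allows the covariates to react to past losses in any way.

**Assumption A2:** 1) On each cube of $\mathcal G$, $m$ and $\sigma$ are Hölder of order $s>0$, and $\sigma$ is bounded away from zero; 2) for some $c>0$, with probability approaching one, at least $(1+c)\nu$ of $X_1,\dots,X_n$ lie in $\mathcal G$.

Hölder of order $s$ means that the derivatives of order less than $s$ are bounded, and that those of the highest such order are Hölder with exponent $s+1-\lceil s\rceil$. When $H\ge2$, A2 refers to $\tilde m$, $\tilde\sigma$ and $\pi(X_t)$. Since $\nu=o(n)$ is permitted, A2 also accommodates null recurrent covariates that return polynomially often.

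**Assumption A3:** 1) $b\le n^{-c}$ for some $c>0$, and $\nu b^{2s+d}/\log n\to\infty$; 2) $N\to\infty$, $N/\nu\to0$ and $Nb^{2s}(\log n)^{2H-1}\to0$; 3) $\sqrt N A(\nu/N)=O(1)$.

For $H=1$ and $\nu\asymp n$, a bandwidth satisfying 1) and 2) exists whenever $N\to\infty$ and $N\le n^{2s/(2s+d)}/\log^2n$.

**Assumption A4** (only for $H\ge2$)**:** 1) $X_t=(Y_{t-1},\dots,Y_{t-d})$; 2) $\tilde m$ and $\tilde\sigma$ extend to Lipschitz functions on $\mathcal S$, with $\tilde\sigma>0$ on $\mathcal S$; 3) $N\ge\log n$ and $\sqrt NA_-(\nu/N)=O(1)$.

Part 2) restricts the model at infinity, because an extreme multi-period loss may pass through states that were never observed. It holds, together with A2 1) for every $s$, in the double autoregressive model (Ling, 2007). There $m$ is affine and $\sigma^2(x)=\omega_0+\sum_i\omega_ix_i^2$ with all $\omega_i>0$.

Put $\eta=b^s\sqrt{\log n}$. By A3, $\eta=o(N^{-1/2})$.

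**Theorem 1.** *Assume FR1 a) and A1–A3. There is an IID sample of size $\nu$ from $F$, with order statistics $e_1^*\ge\dots\ge e_\nu^*$, such that with probability approaching one:*

*a) there are $o(\nu)$ training dates and at least $\nu$ accepted dates;*

*b) $|\hat m(x)-m(x)|+|\hat\sigma(x)-\sigma(x)|\le C\eta\,\sigma(x)$ for all $x\in\mathcal X_n$;*

*c) $|e_i-e_i^*|\le C\eta\langle e_i^*\rangle$ for all $i\le\nu$.*

The next result shows that $\mathcal X_n$ is large. Its first part involves no restriction on dependence.

**Proposition 1.** *Assume the conditions of Theorem 1.*

*a) $X_t\in\mathcal X_n$ for all but $o(\nu)$ of the dates $t\le n$ with $X_t\in\mathcal G$.*

*b) Suppose $(X_t)$ is stationary, with a density bounded away from zero on $\mathcal G$. Suppose its strong mixing coefficients are $O(l^{-B})$, with $B>1$ and $B\ge d/(2s)$. Then $P(x\in\mathcal X_n)\to1$ for each $x\in\mathcal G$.*

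*c) Assume also FR1–FR3, A4 and $nb^{2s+d-1+1/\gamma_-}/\log n\to\infty$. Suppose that some bounded set contains at least $cn$ of $X_1,\dots,X_n$ with probability approaching one. Then $P(\mathcal X_n=\mathbb R^d)\to1$.*

### 3.2 Asymptotic normality of $\hat\gamma$ and $\hat Q$

Let $\beta=1-1/\rho$ and $\mathbf v(l,g)=\big(1,\ l,\ \beta l-\beta^2(1-g)\big)^T$.

**Theorem 2.** *Assume FR1, FR2 and A1–A3. Then $\hat\rho\overset p\to\rho$, and there are vectors $\mathbf Z_n=(Z_0,Z_1,Z_2)^T\overset d\to\mathcal N(0,\mathrm{Id})$ such that*
$$\sqrt N(\hat\gamma-\gamma)=\gamma(Z_1+\beta Z_2)+o_p(1)$$
*and, uniformly in $u\ge1$,*
$$\sqrt N\log\frac{\hat Q(1-N/(\nu u))}{Q(1-N/(\nu u))}=\gamma\,\mathbf Z_n^T\mathbf v(\log u,u^\rho)+o_p(1+\log u).\tag{4}$$

### 3.3 Asymptotic normality of one-period $a$-CVaR$(x)$ and $a$-CES$(x)$

From here on, $p=p_n$ satisfies
$$u_n:=\frac N{\nu p}\ge1,\qquad\log u_n=o(\sqrt N).\tag{5}$$
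This includes the regime of MYT as well as $np\to0$.

We say that statistics indexed by $x$ converge in distribution *uniformly* if they differ by $o_p(1)$, uniformly in $x$, from a single sequence that has the stated limit. Such convergence permits data-dependent states such as $X_{n+1}$. It also makes pointwise confidence intervals simultaneously valid in $x$.

**Theorem 3.** *Assume FR1, FR2, A1–A3 and (5). Let*
$$\mathbf v_q=\mathbf v(\log u_n,u_n^\rho),\qquad\mathbf v_E=\mathbf v\Big(\log u_n+\frac1{1-\gamma},\ \frac{(1-\gamma)u_n^\rho}{1-\gamma-\rho}\Big).$$
*Then, uniformly in $x\in\mathcal X_n$,*
$$\frac{\sqrt N}{\gamma|\mathbf v_q|}\Big(\frac{\hat q_1(x,p)}{q_1(x,p)}-1\Big)\overset d\to\mathcal N(0,1),\qquad\frac{\sqrt N}{\gamma|\mathbf v_E|}\Big(\frac{\widehat{\mathrm{ES}}_1(x,p)}{\mathrm{ES}_1(x,p)}-1\Big)\overset d\to\mathcal N(0,1).$$
*The limits are unchanged if $(\hat\gamma,\hat\rho)$ replaces $(\gamma,\rho)$ in the normalizations.*

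**Corollary 1.** *Suppose $\varepsilon_t$ has finite variance, and that FR2 and A3 3) hold for $\varepsilon_t-E\varepsilon_t$ instead of $\varepsilon_t$. Subtract the residual mean $\bar e$ from every $e_i$ and add $\bar e\hat\sigma$ to $\hat m$. Then Theorem 3 remains true. In particular, under A1 and the hypotheses of Theorem 5 of MYT, both estimators have centered normal limits at rate $\sqrt N$ wherever the covariate density is positive.*

Our estimators differ from those of MYT, so the variance formulas differ too.

### 3.4 Asymptotic normality of multi-period $a$-CVaR$(x)$ and $a$-CES$(x)$

Let $\mathbf i=(1,0,\dots,0)\in\mathbb R^d$ and define
$$c_\pm=\lim_{z\to\infty}\frac{\sigma(\pm z\mathbf i)}z,\qquad\kappa_\pm=\lim_{z\to\infty}z^\alpha P(\pm\varepsilon_t>z).$$
Thus $\kappa_-=0$ if $\gamma_-<\gamma$. Put $\beta_-=1-1/\rho_-$ and
$$\mu=\kappa_+(\kappa_+c_+^\alpha+\kappa_-c_-^\alpha)^{H-1},\qquad w=\frac{H-1}H\,\frac{\kappa_-c_-^\alpha}{\kappa_+c_+^\alpha+\kappa_-c_-^\alpha}.$$
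The rate is determined by
$$L=\log\frac1p+(H-1)\log\log\frac1p,\qquad\ell=\log\frac\nu{2N},\qquad D=L-\ell,\qquad r_n=\frac{D^H}{L^{H-1}\sqrt N}.$$

**Theorem 4.** *Let $H\ge2$. Assume FR1–FR3, A1–A4, (5) and $P(\mathcal X_n=\mathbb R^d)\to1$. The following hold uniformly in $x\in\mathbb R^d$.*

*a) As $p\to0$,*
$$q_H(x,p)\sim\sigma(x)\Big(\frac{\mu\log^{H-1}(1/p)}{(H-1)!\,p}\Big)^\gamma,\qquad\mathrm{ES}_H(x,p)\sim\frac{q_H(x,p)}{1-\gamma}.$$

*b) With $\Sigma_H=(1-w)^2\gamma^2(1+\beta^2)+w^2\gamma_-^2(1+\beta_-^2)$,*
$$\frac1{r_n}\Big(\frac{\hat q_H(x,p)}{q_H(x,p)}-1\Big)\overset d\to\mathcal N(0,\Sigma_H),\qquad\frac1{r_n}\Big(\frac{\widehat{\mathrm{ES}}_H(x,p)}{\mathrm{ES}_H(x,p)}-1\Big)\overset d\to\mathcal N(0,\Sigma_H).$$

*c) $\Sigma_H$ is estimated consistently by inserting the estimated tail parameters and*
$$\hat w=\frac{H-1}H\,\frac{\hat\sigma(e_{\nu-N}\mathbf i)^{1/\hat\gamma}}{\hat\sigma(e_{N+1}\mathbf i)^{1/\hat\gamma}+\hat\sigma(e_{\nu-N}\mathbf i)^{1/\hat\gamma}}.$$

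**Remarks:** 1. Let $\nu\asymp n$ and $N\asymp n^c$ with $0<c<1$. In the regime $np\propto N$ of MYT,
$$r_n^{-1}\asymp\sqrt N\,\frac{(\log n)^{H-1}}{(\log\log n)^H}.$$
If instead $\log(n/N)/\log(1/p)\to\theta<1$, then $r_n\sim(1-\theta)^{H-1}N^{-1/2}\log u_n$. The one-period error has order $N^{-1/2}\log u_n$ in this case.

2. The reason for this gain is that an extreme multi-period loss behaves like a product of $H$ shocks. Estimation error comes mainly from those factors that exceed the threshold of the tail fit, and each factor is much smaller than the product.

3. The logarithm in a) is familiar from products of Pareto variables (Jessen and Mikosch, 2006). It implies $q_H/q_1\to\infty$, so no constant multiple of one-period CVaR is consistent in this model.

4. For a stationary ergodic series, Proposition 1 c) supplies the condition on $\mathcal X_n$. A suitable bandwidth then exists for $N\le n^c$ whenever $c<2s/(2s+d-1+1/\gamma_-)$.

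The rate $r_n$ cannot be improved if the tail is known to be approximately Pareto only beyond $U(\nu/N)$. This is so even when $m$ and $\sigma$ are known. We use a two-point tail perturbation in the manner of Hall and Welsh (1984).

**Theorem 5.** *Assume the conditions of Theorem 4 and $\nu\asymp n$. There are distributions $F_n$ that satisfy FR1–FR3, coincide with $F$ below $U(\nu/N)$, and have second order functions with $A_n(\nu/N)\sim A(\nu/N)$, such that the following holds. For every $x$ and every estimator $\tilde q_n$ based on $X_1,Y_1,\dots,Y_n$,*
$$\liminf_{n\to\infty}\ \max_{F'\in\{F,F_n\}}P_{F'}\Big(\Big|\frac{\tilde q_n}{q_H^{F'}(x,p)}-1\Big|\ge\frac{\gamma r_n}{3H}\Big)>0.$$
*Here $m$, $\sigma$ and the law of $X_1$ are the same in both models. The same bound holds for $\mathrm{ES}_H$.*

## 4 Summary and conclusion

Normal inference on extreme one-period CVaR and CES in model (1) requires neither stationarity nor a relation between smoothness and dimension. Under ARCH-type growth of the scale, it extends to every fixed horizon, with an explicit variance and a rate that matches a lower bound.

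The multi-period theorem does not cover bounded scale functions, gains with a heavier tail than losses, or horizons that grow with $n$. Its approximation relies on $D\to\infty$, which can be very slow. We have not studied finite sample accuracy, and a refinement for moderate $D$ would be useful in applications.

## Appendix - Proofs

**Theorem 1.** *Proof.* For $H\ge2$ the argument is applied to the transformed pairs.

a) Let $k$ be the length of $\phi$. A new training date multiplies $\det V$ by $1+\lambda_t(X_t)>\exp(b^{2s}/2)$, while $\det V\le(1+n)^k$. Hence each cell has at most
$$n_0=2kb^{-2s}\log(1+n)$$
training dates. There are $O(b^{-d})$ cells, so the total is $o(\nu)$ by A3. Now use A2 2).

b) Fix a cell and a sign. Taylor's theorem gives $\theta$ with $|\theta|\le C$ and $|m\pm\sigma-\theta^T\phi|\le Cb^s$ on the cell. Let $\iota_i$ indicate that $i$ is a training date of the cell. It depends only on $X_1,\dots,X_i$, so it is $\mathcal F_{i-1}$-measurable. For $h\in\mathbb R^k$ put $h_i=\iota_ih^T\phi(X_i)$ and
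$$d_i(h)=\psi_\pm(Y_i-\theta^T\phi(X_i)-h_i)-\psi_\pm(Y_i-\theta^T\phi(X_i)),$$
both being zero when $\iota_i=0$. Then $|d_i(h)|\le|h_i|\le|h|$. Let $\chi=c/(1+|h|)$ with $c$ small. By FR1 a),
$$
\begin{aligned}
E(d_i(h)\mid\mathcal F_{i-1})&=\int_0^{h_i}\big\{F(\pm1+y/\sigma(X_i))-F(\pm1)+O(b^s)\big\}\,dy\\
&\ge\chi h_i^2-Cb^s|h_i|\ \ge\ \tfrac34\chi h_i^2-C\iota_ib^{2s}/\chi .
\end{aligned}
$$
By Hoeffding's lemma,
$$\exp\sum_{i<t}\big\{-\chi\big(d_i(h)-E(d_i(h)\mid\mathcal F_{i-1})\big)-\chi^2h_i^2/2\big\}$$
is a supermartingale. By the maximal inequality, it stays below $n^{C_1}$ with probability at least $1-n^{-C_1}$. Since $n_0b^{2s}\le C\log n$, on that event we have, for all $t\le n+1$,
$$\sum_{i<t}d_i(h)\ge\frac c{1+|h|}\sum_{i<t}h_i^2-C(1+|h|)\log n.\tag{6}$$

Choose $C_1$ large. Take a union bound over both signs, the $O(n)$ cells and a $1/n$-net of $\{|h|\le2n\}$ with $O(n^{2k})$ points. Moving $h$ by $1/n$ changes the left side of (6) and $(\sum h_i^2)^{1/2}$ by at most one. So, after adjusting the constants, (6) holds for all cells, signs, $t$ and $|h|\le2n$, with probability approaching one.

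Comparing the objective at $\hat\theta_\pm$ with its value at zero gives $|\hat\theta_\pm|\le n$, so (6) applies to $h=\hat\theta_\pm-\theta$. For this $h$ the left side of (6) is at most
$$(|\theta|^2-|\theta+h|^2)\log n\le(C|h|-|h|^2)\log n.$$
Hence $|h|^2\le C(1+|h|)$, so $|h|\le C$. A second use of (6) gives $h^TVh\le C\log n$. By the Cauchy–Schwarz inequality, for all $t\le n+1$ and $x\in\mathcal G$,
$$|\hat m_t(x)-m(x)|+|\hat\sigma_t(x)-\sigma(x)|\le C\big(\sqrt{\lambda_t(x)\log n}+b^s\big).\tag{7}$$
This proves b).

c) Continue the innovations beyond $n$, and call every later date accepted. Acceptance of $t$ is $\mathcal F_{t-1}$-measurable. By A1 and optional skipping (Doob, 1936), the innovations at the first $\nu$ accepted dates are IID with law $F$. By (7), each residual lies between $\varepsilon_t-C\eta\langle\varepsilon_t\rangle$ and $\varepsilon_t+C\eta\langle\varepsilon_t\rangle$. Both bounds increase in $\varepsilon_t$ for large $n$, so they pass to the order statistics. ∎

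**Proposition 1.** *Proof.* Since $\lambda_t(x)$ is nonincreasing in $t$, accepted states belong to $\mathcal X_n$. This gives a).

For polynomials of bounded degree on $[0,1]^d$, the supremum of the gradient is at most $C$ times the supremum of the absolute value. So there is a fixed $j_0$ with the following property. If such a polynomial is bounded by $y$ in absolute value at one point of each of the $j_0^d$ equal subcubes, then it is bounded by $2y$ throughout.

On each cell, $\lambda_{n+1}$ is such a polynomial. A subcube visited more than $n_0$ times contains an accepted state. Therefore a cell lies in $\mathcal X_n$ if each of its subcubes is visited more than $n_0$ times.

b) Each subcube of the cell of $x$ has probability $p_0\ge cb^d$. Its number of visits has mean $np_0$, and $np_0/n_0\to\infty$. The variance is at most
$$Cn\Big(p_0+\sum_{l\ge1}\min(p_0,l^{-B})\Big)\le Cnp_0^{1-1/B}.$$
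The ratio of variance to squared mean is $O(1/(nb^{d+2s}))\to0$, and Chebyshev's inequality applies.

c) Put $\alpha_-=1/\gamma_-$. Then $f(z)\ge c\langle z\rangle^{-1-\alpha_-}$, $\sigma(x)\asymp\langle x\rangle$ and $|m(x)|\le C\langle x\rangle$. Start from a state in the bounded set. Let $y_1,\dots,y_d$ be the next losses, and put $R_j=\langle(y_1,\dots,y_j)\rangle$ and $R_0=1$. The conditional density of these losses is at least
$$c\prod_{j\le d}R_{j-1}^{-1}(R_{j-1}/R_j)^{1+\alpha_-}\ge cR_d^{-d-\alpha_-}.$$
On the faces of $\mathcal S$ where the first coordinate $\xi_0=1/\langle x\rangle$ is free, $dx=\xi_0^{-d-1}d\xi$. So $\pi(X_{t+d})$ has conditional density at least $c\,\xi_0^{\alpha_--1}$ there, and at least $c$ on the remaining face. Each subcube is therefore hit with conditional probability at least $cb^{d-1+\alpha_-}$.

Apply this at successive visits to the bounded set that are at least $d$ dates apart. With probability approaching one there are $cn$ such visits before date $n-d$. The number of hits in $cn$ trials stochastically dominates a binomial variable with mean $cnb^{d-1+\alpha_-}$, which is of larger order than $n_0\ge\log n$. Chernoff's bound and a union bound over the $O(n)$ subcubes complete the proof. ∎

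**Theorem 2.** *Proof.* The variables $V_i=1-F(e_i^*)$ are uniform order statistics, and $e_i^*=U(1/V_i)$. By FR1, $uU'(u)/U(u)\to\gamma$. Hence, for $i\in\{J,2J,4J,8J\}$,
$$\log e_i=\log U(\nu/i)+O_p(J^{-1/2}+\eta).$$
By A3 the remainder is $O_p(n^{-c})$, whereas $|A(\nu/J)|$ exceeds a negative power of $\log n$. So (2) gives
$$R(i)=A(\nu/i)\big\{(2^{-\rho}-1)^2/\rho+o_p(1)\big\},\qquad i=J,2J.$$
Since $A(u)/A(u/2)\to2^\rho$, $\hat\rho$ is consistent.

The variables $E_i=\log(V_{N+1}/V_i)$, $i\le N$, are distributed as an ordered standard exponential sample and are independent of $V_{N+1}$. Put
$$Z_0=-\sqrt N\log\frac{\nu V_{N+1}}N,\qquad Z_1=\frac1{\sqrt N}\sum_{i\le N}(E_i-1),\qquad Z_2=\frac1{\sqrt N}\sum_{i\le N}\Big(\frac{E_i^2}2-2E_i+1\Big).$$
The two summands are centered and orthonormal under the exponential law, so $\mathbf Z_n\overset d\to\mathcal N(0,\mathrm{Id})$.

Write $A_0=A(\nu/N)=O(N^{-1/2})$. Theorem 1 c) and the uniformity in (2) give, uniformly in $i\le N$,
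$$\log\frac{e_i}{e_{N+1}}=\gamma E_i+A_0\frac{e^{\rho E_i}-1}\rho+o_p(N^{-1/2}).$$
Averaging this relation and its square, we obtain, up to $o_p(N^{-1/2})$,
$$M_1=\gamma+\frac{\gamma Z_1}{\sqrt N}+\frac{A_0}{1-\rho},\qquad M_2-2M_1^2=\frac{2\gamma^2Z_2}{\sqrt N}+\frac{2\gamma\rho A_0}{(1-\rho)^2}.$$
Thus $\sqrt N(\hat A-A_0)=\gamma\rho\beta^2Z_2+o_p(1)$, and the expansion of $\hat\gamma$ follows.

Finally, $\sqrt N\log(e_{N+1}/U(\nu/N))=\gamma Z_0+o_p(1)$ and $\sup_{u\ge1}|u^{\hat\rho}-u^\rho|=o_p(1)$. Subtracting the uniform expansion (2) from the logarithm of (3) gives (4). ∎

**Theorem 3.** *Proof.* Let $d_n(u)$ be the logarithm in (4). Then $\sup_{u\ge1}|d_n(u)|/(1+\log u)=O_p(N^{-1/2})$. By (5), the relative error of $\hat Q(1-p)$ is
$$N^{-1/2}\{\gamma\mathbf Z_n^T\mathbf v_q+o_p(1+\log u_n)\}.$$

The relative error of $\int_0^1\hat Q(1-pv)\,dv$ is $\int_0^1(e^{d_n(u_n/v)}-1)g_p(v)\,dv$, where $g_p$ is the probability density proportional to $Q(1-pv)$. Since $U(u)/u^\gamma$ converges, $g_p(v)=(1-\gamma)v^{-\gamma}(1+o(1))$ uniformly in $v$. With probability approaching one, $e^{|d_n(u_n/v)|}\le2v^{-(1-\gamma)/2}$ for all $v$. Linearizing the exponential therefore costs $O_p((1+\log u_n)^2/N)$. Integrating (4) now gives the preceding expansion with $\mathbf v_E$ in place of $\mathbf v_q$.

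Let $z\to\infty$ be either of these two functionals of $Q$, and let $\hat z$ be its estimator. Since $m/\sigma$ is bounded, Theorem 1 b) gives, uniformly on $\mathcal X_n$,
$$\frac{\hat m+\hat\sigma\hat z}{m+\sigma z}-1=(1+o(1))\Big(\frac{\hat z}z-1\Big)+O_p(\eta).$$
Both $|\mathbf v_q|$ and $|\mathbf v_E|$ are of exact order $1+\log u_n$. The projection of $\mathbf Z_n$ on any nonrandom sequence of unit vectors is asymptotically standard normal, which proves both limits. Inserting $(\hat\gamma,\hat\rho)$ changes the normalizing vectors by $o_p(1+\log u_n)$. ∎

**Corollary 1.** *Proof.* By Theorem 1 c), $\bar e-E\varepsilon_t=O_p(\eta+\nu^{-1/2})=O_p(\eta)$. So parts b) and c) of Theorem 1 hold for the recentered model, with $O_p(\eta)$ in place of $C\eta$. The proofs of Theorems 2 and 3 make no other use of the quartile normalization.

Under the hypotheses of MYT, take for $\mathcal G$ a cube around $x$ on which the density is bounded away from zero. Take $\nu=\lfloor cn\rfloor$ with $c<P(X_t\in\mathcal G)$, and $b\asymp n^{-1/(2s+d)+\delta/(4s)}$. Their smoothness assumption (bounded derivatives up to order $s$) and the ergodic theorem give A2. Their choice of $N$ and their bias condition give A3. Proposition 1 b) applies, and $u_n$ converges to a constant larger than one. ∎

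### Lemmas for several periods

Let $\zeta_1,\dots,\zeta_H$ be IID with density $e^{-|\zeta|}/2$. Their signs $\varsigma=(\varsigma_j)$ are uniformly distributed and independent of the $|\zeta_j|$. The sum $G=\sum_j|\zeta_j|$ has density $g^{H-1}e^{-g}/(H-1)!$.

Put $T(\zeta)=Q(1-e^{-\zeta}/2)$ for $\zeta\ge0$ and $T(\zeta)=Q(e^\zeta/2)$ for $\zeta<0$. Then $z_j=T(\zeta_j)$ has law $F$. Since $T'(\zeta)=e^{-|\zeta|}/(2f(T(\zeta)))$, FR1–FR3 give
$$T'\asymp\langle T\rangle,\qquad\frac{T'(\zeta)}{T(\zeta)}\to\gamma\ \ (\zeta\to\infty),\qquad|T(\zeta)|^\alpha=(2\kappa_\pm+o(1))e^{|\zeta|}\ \ (\zeta\to\pm\infty).\tag{8}$$

Starting at $x_1=x$, let $y_j=m(x_j)+\sigma(x_j)z_j$. Let $x_{j+1}$ consist of $y_j$ followed by the first $d-1$ coordinates of $x_j$. The $H$-period loss is $S=\sum_jy_j$. By A4, $m$ and $\sigma$ are Lipschitz on $\mathbb R^d$, $|m(x)|\le C\langle x\rangle$ and $\sigma(x)\asymp\langle x\rangle$.

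Hats denote the same recursion, with the same $\zeta_j$, for another triple $(\hat m,\hat\sigma,\hat T)$. In the lemmas this triple is nonrandom, and probabilities refer to the $\zeta_j$ only. With $\omega(\zeta)=\min(1,e^{(|\zeta|-\ell)/4})$, we assume:

* **(P1)** $|\hat m-m|+|\hat\sigma-\sigma|\le C\eta\sigma$ on $\mathbb R^d$.
* **(P2)** For some $|\delta_\pm|\le CN^{-1/2}$ and all $\pm\zeta\ge\ell$, $\ \big|\log(\hat T(\zeta)/T(\zeta))-\delta_\pm(|\zeta|-\ell)\big|\le CN^{-1/2}$.
* **(P3)** For $|\zeta|<\ell$, $\ |\hat T(\zeta)-T(\zeta)|\le C(\eta+N^{-1/2}\omega(\zeta))\langle T(\zeta)\rangle$.

All estimates below are uniform in $x$, in the stated range of the $\zeta_j$, and over triples satisfying (P1)–(P3) with a given $C$. We write
$$\Lambda=\sum_j(|\zeta_j|-\ell)_+,\qquad\Omega=\sum_j\omega(\zeta_j),\qquad\mathcal B_K=\{\min_j|\zeta_j|\le K\}.$$
Let $\mu_\varsigma=\kappa_+\prod_{j<H}\kappa_{\varsigma_j}c_{\varsigma_j}^\alpha$ if $\varsigma_H=+$, and $\mu_\varsigma=0$ otherwise. Then $\sum_\varsigma\mu_\varsigma=\mu$.

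**Lemma 1.** *Let $K\to\infty$.*

*a) Always $|S|\le C\langle x\rangle\prod_j\langle z_j\rangle\le C\langle x\rangle e^{\gamma G}$ and $|\hat S|\le C\langle x\rangle\prod_j\langle\hat z_j\rangle$. Outside $\mathcal B_K$,*
$$(S_+/\sigma(x))^\alpha=(2^H\mu_\varsigma+o(1))e^G.\tag{9}$$
*If in addition $\varsigma_H=+$, then $\partial\log S/\partial\zeta_H=\gamma+o(1)$ almost everywhere.*

*b) Suppose $|\hat z_j-z_j|\le C\vartheta\langle z_j\rangle$ for all $j$, where $\eta\le\vartheta=o(1)$. Then $|\hat S-S|\le C\vartheta\langle x\rangle e^{\gamma G}$. Outside $\mathcal B_K$,*
$$\log(\hat S/S)=\sum_j(\hat z_j/z_j-1)+O(\eta)+o(\vartheta).$$

*Proof.* a) The bounds follow from $\langle x_{j+1}\rangle\le C\langle x_j\rangle\langle z_j\rangle$, its analogue with hats, and (8).

Outside $\mathcal B_K$ all $|z_j|\to\infty$, so $y_j=\sigma(x_j)z_j(1+o(1))$. Hence $\langle x_{j+1}\rangle=|y_j|$ and $\pi(x_{j+1})=(0,\varsigma_j\mathbf i)+O(1/|z_j|)$. It follows that $\sigma(x_{j+1})=c_{\varsigma_j}|y_j|(1+o(1))$ and $S=y_H(1+o(1))$. Now use (8), noting that $\partial S/\partial\zeta_H=\sigma(x_H)T'(\zeta_H)$.

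b) We have
$$\hat y_j-y_j=\{\hat m(\hat x_j)-m(x_j)\}+\{\hat\sigma(\hat x_j)-\sigma(x_j)\}\hat z_j+\sigma(x_j)(\hat z_j-z_j).\tag{10}$$
By (P1), the Lipschitz property and induction, $|\hat y_j-y_j|\le C\vartheta\langle x\rangle\prod_{i\le j}\langle z_i\rangle$. This proves the first claim.

Outside $\mathcal B_K$ we have $|y_j|\asymp\langle x\rangle\prod_{i\le j}|z_i|$, so $\hat y_j/y_j=1+O(\vartheta)$. The vectors $\pi(\hat x_{j+1})$ and $\pi(x_{j+1})$ share the coordinate equal to $\pm1$. Their other coordinates are $O(1/|z_j|)$ and differ by factors $1+O(\vartheta)$. Their distance is thus $o(\vartheta)$. Since $\tilde\sigma$ is Lipschitz and positive,
$$\hat\sigma(\hat x_{j+1})/\sigma(x_{j+1})=\hat y_j/y_j+O(\eta)+o(\vartheta).$$
The first term in (10) is $O(\vartheta\langle x_j\rangle)=o(\vartheta|y_j|)$. Dividing (10) by $y_j$ gives
$$\hat y_j/y_j-1=(\hat y_{j-1}/y_{j-1}-1)+(\hat z_j/z_j-1)+O(\eta)+o(\vartheta),$$
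where the first bracket on the right is absent for $j=1$. Sum over $j$ and use $\hat S-S=\hat y_H-y_H+o(\vartheta|y_H|)$. ∎

**Lemma 2.** *For $g,K>0$, $P(\mathcal B_K\mid G=g)\le CK/g$. If $g\ge\ell+1$ and $K\le\ell$, then with $a_g=(1-\ell/g)^{H-1}$,*
$$E\big((|\zeta_j|-\ell)_+\mid G=g\big)=\frac{(g-\ell)a_g}H,\qquad E(\Omega\mid G=g)\le Ca_g,\qquad E(\Lambda1_{\mathcal B_K}\mid G=g)\le CKa_g.$$

*Proof.* Given $G=g$, the $|\zeta_j|$ are uniform on a simplex, and $P(|\zeta_j|>u\mid G=g)=(1-u/g)^{H-1}$ for $0\le u\le g$. This gives the first two claims.

For the third, write $\omega(\zeta)=\frac14\int_0^\infty e^{-u/4}1\{|\zeta|>\ell-u\}\,du$. The conditional probability of the event in this integral is at most $a_g(1+u)^{H-1}$.

For the last, condition also on $|\zeta_j|>\ell$, which has probability $a_g$. Subtracting $\ell$ from that coordinate leaves a uniform point on the simplex of size $g-\ell$. So $\mathcal B_K$ has conditional probability at most $CK/(g-\ell)$, while $|\zeta_j|-\ell\le g-\ell$. ∎

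The next lemma converts errors in paths into errors in tail probabilities. It allows for cancellation between large gains and large losses.

**Lemma 3.** *Let $W,W^*\ge0$ be measurable functions on $\mathbb R^H$ with $W(\boldsymbol\zeta')\le W^*(\boldsymbol\zeta)$ whenever $|\boldsymbol\zeta'-\boldsymbol\zeta|_\infty\le1$. Then for every $q>0$,*
$$P(|S/q-1|<W)\le C\,E(W^*).$$

*Proof.* The path $\mathbf y=(y_1,\dots,y_H)$ determines $\boldsymbol\zeta$ and has density $\prod_jf(z_j)/\sigma(x_j)$. Replace $\mathbf y$ by $\lambda\mathbf y$, where $1\le\lambda\le1+c_0$. Then $x_j$ moves by at most $c_0\langle x_j\rangle$, so $m(x_j)$ and $\sigma(x_j)$ move by at most $Cc_0\sigma(x_j)$. Consequently $z_j=(y_j-m(x_j))/\sigma(x_j)$ moves by at most $Cc_0\langle z_j\rangle$.

Fix $c_0$ small. By (8), each $\zeta_j$ then moves by at most one. Since $f(z_j)\asymp e^{-|\zeta_j|}/\langle z_j\rangle$, the density changes by a bounded factor. A change of variables gives
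$$P(|S/q-1|<W)\le C\,P(|\lambda S/q-1|<W^*).$$
For any real $y$ and any $u\ge0$, the set $\{\lambda\in[1,2]:|\lambda y-1|<u\}$ has length at most $8u$. Indeed, this is trivial if $u\ge1/2$, and otherwise the set is empty unless $y\ge1/4$. Averaging over $\lambda\in[1,1+c_0]$ proves the lemma. ∎

**Theorem 4 a).** *Proof.* We have $L^{H-1}e^{-L}\sim p$, so $P(G>L+u)\sim pe^{-u}/(H-1)!$ for fixed $u$. By Lemma 1 a), the event $S>\sigma(x)e^{\gamma(L+u)}$ implies $G>L-C$. Take $K=\sqrt L$. By Lemma 2, the part of this event inside $\mathcal B_K$ has probability $o(p)$.

Outside $\mathcal B_K$, apply (9) to each sign pattern. This gives
$$P\big(S>\sigma(x)e^{\gamma(L+u)}\big)\sim\mu e^{-u}p/(H-1)!.$$
Hence $q_H(x,p)\sim\sigma(x)(\mu e^L/(H-1)!)^\gamma$, as claimed.

In particular, $q_H(x,pv)/q_H(x,p)\to v^{-\gamma}$. For any fixed $\gamma'\in(\gamma,1)$, this ratio is at most $Cv^{-\gamma'}$ on $(0,1]$. Dominated convergence gives the claim for $\mathrm{ES}_H$. ∎

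**Lemma 4.** *Assume FR1–FR3, A3, A4, (5) and (P1)–(P3). Let $\hat q_H$ and $\widehat{\mathrm{ES}}_H$ be the risk measures of $\hat S$, and put*
$$\tau^*=D^HL^{1-H}\{(1-w)\delta_++w\delta_-\}.$$
*Then both $\hat q_H/q_H-1$ and $\widehat{\mathrm{ES}}_H/\mathrm{ES}_H-1$ equal $\tau^*+o(r_n)$.*

*Proof.* We have $D=\log(2u_n)+(H-1)\log\log(1/p)\to\infty$. By (5) and $N\ge\log n$, $D=o(\sqrt N)$, so $r_n\to0$. Also $\sqrt Nr_n\ge(1+\log n)^{1-H}$. Hence $\eta=o(r_n)$ by A3, and $r_n$ exceeds a fixed negative power of $N$.

Put $q=q_H(x,p)$, $K=\sqrt{\min(D,\ell)}$ and $\vartheta=\eta+N^{-1/2}(\Lambda+\Omega)$. For $\tau=O(r_n)$, we shall prove
$$P(\hat S>qe^\tau)-p=\alpha p(\tau^*-\tau)+o(pr_n).\tag{11}$$

*Step 1: truncation.* Let
$$\Xi=\big(1\{\hat S>qe^\tau\}-1\{S>q\}\big)\,1\{G\le L+N^{1/4}\}.$$
We have $P(S>q)=p$ and $P(G>L+N^{1/4})=o(pr_n)$. So the left side of (11) is $E\Xi+o(pr_n)$.

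When $G\le L+N^{1/4}$, we have $\Lambda\le(G-\ell)_+=o(\sqrt N)$, and so $\vartheta=o(1)$. By (P2) and (P3), Lemma 1 b) applies. Outside $\mathcal B_K$ it gives
$$\log(\hat S/S)=\Delta+O(\eta+N^{-1/2}\Omega)+o(\vartheta),\qquad\Delta=\sum_j\delta_{\varsigma_j}(|\zeta_j|-\ell)_+.\tag{12}$$

*Step 2: two negligible events.* Since $q\asymp\langle x\rangle e^{\gamma L}$, Lemma 1 shows that $\Xi\ne0$ implies
$$G\ge L-C\quad\text{and}\quad|S/q-1|<C(r_n+\vartheta)e^{\gamma(G-L)}.$$
Moving each $\zeta_j$ by at most one changes $\vartheta$ and $e^{\gamma G}$ by bounded factors. Let $\mathcal B$ be a closed subset of $\mathbb R^H$ and $\mathcal B^*$ its closed unit neighborhood in the supremum norm. Lemma 3 yields
$$E(|\Xi|1_{\mathcal B})\le C\,E\big\{(r_n+\vartheta)e^{\gamma(G-L)}1\{G\ge L-C\}1_{\mathcal B^*}\big\}.\tag{13}$$

For $u\ge-C$, the density of $G$ at $L+u$ is at most $Cp(1+|u|)^{H-1}e^{-u}$. Moreover $N^{-1/2}a_{L+u}\le C(r_n/D)(1+|u|)^{H-1}$. By Lemma 2 and $K=o(D)$,
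$$
\begin{aligned}
E(r_n+\vartheta\mid G=L+u)&\le Cr_n(1+|u|)^H,\\
E\big((r_n+\vartheta)1_{\mathcal B_{3K+1}}\mid G=L+u\big)&\le o(r_n)(1+|u|)^H.
\end{aligned}\tag{14}
$$
Because $\gamma<1$, the resulting integrals over $u$ converge. Therefore (13) is $o(pr_n)$ for $\mathcal B=\mathcal B_{3K}$. It is also $o(pr_n)$ for $\mathcal B=\{G\ge L+K'\}$, for any sequence $K'\to\infty$.

*Step 3: the main contribution.* Suppose $\Xi\ne0$ outside $\mathcal B_K$. By (12), $S/q=1+o(1)$. By (9), either $\mu_\varsigma=0$ and $G-L\to\infty$ uniformly, or $\mu_\varsigma>0$ and $G=L+O(1)$. The first case is negligible by Step 2.

In the second case, put $\zeta_H^0=L-\sum_{j<H}|\zeta_j|$, so that $\zeta_H=\zeta_H^0+O(1)$. If $\zeta_H^0\le2K$, then $\mathcal B_{3K}$ occurs, which is again negligible. It remains to integrate $\Xi$ over the sets
$$\mathcal A_\varsigma=\{\varsigma_j\zeta_j>K\text{ for all }j,\ \ \zeta_H^0>2K\},\qquad\mu_\varsigma>0.$$

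On $\mathcal A_\varsigma$, fix $\zeta_1,\dots,\zeta_{H-1}$ and change variable from $\zeta_H$ to $v=\log(S/q)$. This map is increasing and equals $\gamma(\zeta_H-\zeta_H^0)+O(1)$, so its range contains $[-1,1]$. By Lemma 1 a) and Theorem 4 a), the joint density of $(|\zeta_1|,\dots,|\zeta_{H-1}|,v)$ on $\mathcal A_\varsigma$, at $v=o(1)$, is
$$\frac{2^{-H}e^{-G}}{\gamma+o(1)}=(1+o(1))\,\alpha\mu_\varsigma\Big(\frac{\sigma(x)}q\Big)^\alpha=(1+o(1))\,\alpha p\,\frac{\mu_\varsigma}\mu\,\frac{(H-1)!}{L^{H-1}}.\tag{15}$$

Let a superscript $0$ denote evaluation at $\zeta_H=\zeta_H^0$. For $|v|\le1$ we have $\zeta_H=\zeta_H^0+O(1)$. Hence $\Omega\asymp\Omega^0$, $\vartheta\asymp\vartheta^0$ and $|\Delta-\Delta^0|\le CN^{-1/2}\Omega^0$. By (12),
$$\Xi=1\{v>\tau-\Delta^0\}-1\{v>0\}$$
except on an interval of length $O(\eta+N^{-1/2}\Omega^0)+o(\vartheta^0)$. Thus
$$\int\Xi\,(1+o(1))\,dv=\Delta^0-\tau+O(\eta+N^{-1/2}\Omega^0)+o(r_n+\vartheta^0).$$

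The last factor in (15) is the density of $(|\zeta_1|,\dots,|\zeta_{H-1}|)$ given $G=L$. We may therefore integrate over these coordinates with Lemma 2. The remainder terms integrate to $o(r_n)$. By (14), so does the part of the simplex excluded from $\mathcal A_\varsigma$. We obtain
$$E(\Xi1_{\mathcal A_\varsigma})=\alpha p\,\frac{\mu_\varsigma}\mu\Big(\frac{D^H}{HL^{H-1}}\sum_j\delta_{\varsigma_j}-\tau\Big)+o(pr_n).$$
Under the weights $\mu_\varsigma/\mu$, the mean proportion of negative signs is $w$. Summing over $\varsigma$ proves (11).

Now take $\tau=\tau^*\pm\epsilon r_n$ in (11), with $\epsilon>0$ fixed. For large $n$, $\log(\hat q_H/q)$ lies between these two values. This proves the claim for $\hat q_H$.

*Step 4: expected shortfall.* The quantile expansion holds along every sequence satisfying (5). It therefore holds uniformly over the levels $pv$ with $v_0\le v\le1$, where $v_0=\exp(-N^{1/4})$.

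Replacing $p$ by $pv$ increases $L$ and $D$ by $(1+o(1))\log(1/v)$, uniformly in $v\in(0,1]$. It multiplies $\tau^*$ and $r_n$ by a common factor. That factor is at most $(1+2\log(1/v))^H$, and it tends to one for fixed $v$. By Theorem 4 a) and dominated convergence,
$$\int_{v_0}^1(\hat q_H-q_H)(x,pv)\,dv=\frac q{1-\gamma}\,(\tau^*+o(r_n)).$$

By Lemma 1 a), (P2) and (P3),
$$|\hat S|\le C\langle x\rangle\exp\{\gamma G+CN^{-1/2}(G-\ell)_+\}.$$
The upper $pv$-quantile of $G$ is $L+(1+o(1))\log(1/v)+O(1)$. Since $D=o(\sqrt N)$, it follows that $0<\hat q_H(x,pv)\le Cqv^{-\gamma'}$ for all $v\le1$. The same bound holds for $q_H$. The range $v<v_0$ thus contributes $O(qv_0^{1-\gamma'})=o(qr_n)$. Dividing by $\mathrm{ES}_H\sim q/(1-\gamma)$ completes the proof. ∎

**Theorem 4 b) and c).** *Proof.* Define $\hat T$ from $\hat Q$ as $T$ was defined from $Q$. We check that (P1)–(P3) hold with probability arbitrarily close to one when $C$ and $n$ are large. Theorem 1 b) gives (P1). Theorem 2, applied to each tail with $u=e^{|\zeta|-\ell}$, gives (P2) with $\delta_+=\hat\gamma-\gamma$ and $\delta_-=\hat\gamma_--\gamma_-$.

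For (P3), represent $V_i$ as $\Gamma_i/\Gamma_{\nu+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. By the Hájek–Rényi inequality,
$$P\Big(\sup_{i\ge N}i^{-3/4}|\Gamma_i-i|\ge y\Big)\le y^{-2}\Big(N^{-1/2}+\sum_{i>N}i^{-3/2}\Big)\le3y^{-2}N^{-1/2}.$$
Hence $\nu V_i/i=1+O_p((Ni)^{-1/4})$ uniformly in $N\le i\le\nu$.

For $0\le\zeta<\ell$ we have $\hat T(\zeta)=e_i$ with $i=\lceil\nu e^{-\zeta}/2\rceil$, and $(Ni)^{-1/4}\le N^{-1/2}\omega(\zeta)$. Therefore $T^{-1}(e_i^*)=\zeta+O_p(N^{-1/2}\omega(\zeta))$ uniformly. Now (8) and Theorem 1 c) give (P3). Negative $\zeta$ are treated by reflection.

By Lemma 4, both statistics in b) equal
$$\sqrt N\{(1-w)\delta_++w\delta_-\}+o_p(1),$$
uniformly in $x$. The pair $(Z_1,Z_2)$ for the upper tail depends only on the first $N+1$ exponential variables. The pair for the lower tail depends only on the last $N+1$. The two pairs are independent for large $n$, so b) follows from Theorem 2.

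For c), Theorem 1 and (8) give
$$\hat\sigma(e_{\nu-N}\mathbf i)/\hat\sigma(e_{N+1}\mathbf i)\overset p\to(c_-/c_+)(\kappa_-/\kappa_+)^\gamma.$$
Thus $\hat w\overset p\to w$, and the tail parameters are estimated consistently by Theorem 2. ∎

**Theorem 5.** *Proof.* Put $\epsilon=N^{-1/2}$, and let $F_n$ be the law of $T_n(\zeta)=T(\zeta+\epsilon(\zeta-\ell)_+)$. It agrees with $F$ below $T(\ell)=U(\nu/N)$. Its tail quantile function is $U(u(uN/\nu)^\epsilon)$ for $u\ge\nu/N$. It therefore satisfies FR1–FR3, with upper tail parameters $(1+\epsilon)\gamma$ and $(1+\epsilon)\rho$ and with $A_n(u)=(1+\epsilon)A(u(uN/\nu)^\epsilon)$.

By A3 and the uniformity in (2), the triple $(m,\sigma,T_n)$ satisfies (P1)–(P3) with $\delta_+=\gamma\epsilon$ and $\delta_-=0$. By Lemma 4, each risk measure differs between the two models by the relative amount $(\gamma(1-w)+o(1))r_n$. Since $1-w\ge1/H$, for large $n$ no number lies within relative distance $\gamma r_n/(3H)$ of both values.

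In the coordinate $T^{-1}(\varepsilon_t)$, the two laws differ only on $(\ell,\infty)$, which has mass $N/\nu$ under both. The excess over $\ell$ is exponential, with mean $1$ under $F$ and mean $1+\epsilon$ under $F_n$. The Kullback–Leibler divergence between the two samples is thus at most
$$n\,\frac N\nu\,\frac{\epsilon^2}2=\frac n{2\nu}=O(1).$$
For two laws with divergence $\mathcal K$, the two error probabilities of any test sum to at least $e^{-\mathcal K}/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that chooses $F$ when the estimator lies within relative distance $\gamma r_n/(3H)$ of the value under $F$. ∎
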